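# Non-Stationary Lipschitz Bandits Without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Lipschitz bandits whose mean rewards vary over time in an unknown way. We give an algorithm whose expected dynamic regret on $[0,1]$ is at most a numerical constant times $\sum_I\big(D(I)+|I|^{2/3}\big)$, for every partition of the horizon into intervals $I$ at once. Here $D(I)$ is the dynamic regret of the best fixed arm on $I$. The algorithm knows neither the horizon nor the changes. The bound determines the minimax regret up to constants under a budget of switches, total variation or significant shifts. For significant shifts, it lowers the factor $\log^2T$ of Nguyen, Gaucher and Vernade (2025) to $\log T$, which we prove is necessary under their definition. The upper bound extends to all metric spaces with polynomial covering numbers.

## 1 Introduction

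A seller choosing a price selects from a continuum of actions whose rewards move over time. Similar actions can be pooled to learn faster, but the right amount of pooling depends on how long the current conditions will last.

With finitely many arms, near-optimal dynamic regret is attainable without knowing the number of changes (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). Suk and Kpotufe (2022) showed that only *significant shifts* need to be counted. Nguyen et al. (2025) carried this notion to Lipschitz bandits on $[0,1]$. If the significant phases have lengths $\ell_1,\dots,\ell_{\tilde L}$, their algorithm MDBE has expected regret
$$O\Big(\log^2 T\sum_{i=1}^{\tilde L}\ell_i^{2/3}\Big).$$

A learner that is told a good partition of the horizon does better. By restarting a minimax algorithm on each interval, it pays $D(I)+O(|I|^{2/3})$ there, with no logarithm. It can also ignore a brief disturbance that counts as a significant shift but costs little.

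### 1.1 Outline and contributions

We ask whether *one algorithm can match this oracle bound up to a constant, for all partitions simultaneously*. Theorem 2 shows that it can. Two obstacles have to be removed.

**Counting regret once.** Changes must be sought at about $\log T$ time scales. Adding the evidence from all scales can count the same regret $\log T$ times, and averaging it can lose the same factor. We instead let each scale make a *signed* correction to what the shorter scales have counted.

**False positives on short intervals.** A union bound over intervals puts $\log T$ into the test thresholds. Our thresholds do not depend on the horizon. We remove the resulting false positives at a sparse sequence of larger scales.

Section 2 describes the setting and Section 3 the algorithm. Section 4 states the results and Section 5 explains the argument. The appendices contain complete proofs.

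### 1.2 Related work

**Non-stationary bandits with a continuum of arms.** The stationary rate $T^{2/3}$ goes back to Kleinberg (2004). The closest work to ours is Nguyen et al. (2025). Akhtar et al. (2026) apply its guarantee to gaps that are Hölder in time and obtain rates that are optimal up to logarithms for exponents at most two. Remark 2 removes those logarithms.

**Replays.** Starting fresh learners at random, with probability proportional to the square root of their duration, is standard in the works above. We follow Wei and Luo (2021) in giving priority to the shortest running learner.

**Switching regret.** Zhang (2026) obtains $O(\sqrt{(S+1)KT}\log^4T)$ regret against every $S$-switch comparator for $K$ adversarial arms. We borrow from that work the random separation of learning rounds from testing rounds, the option for a test to copy the main learner, and restarts driven by measured improvement over that learner.

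**Multilevel estimation.** Our importance-weighted sum of corrections is in the spirit of Rhee and Glynn (2015). To our knowledge, the correction rule, the removal of false positives and their analysis are new.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. An interval is a set of consecutive rounds. The letter $C$ denotes constants that depend only on the exponent $d$ below.

## 2 Problem setting

The arms form a known metric space $\mathcal X$. An oblivious adversary fixes reward distributions on $[0,1]$ with means $\mu_t(x)$.

**Assumption 1 (Lipschitz means).** Each $\mu_t$ is $1$-Lipschitz. For known $d>0$ and $\kappa\ge1$, and every $\varepsilon\in(0,1]$, the space $\mathcal X$ has an $\varepsilon$-net of at most $\kappa\varepsilon^{-d}$ points.

Put
$$\alpha=\frac{d+1}{d+2},\qquad h(n)=\kappa^{1/(d+2)}n^\alpha .$$
On $[0,1]$ we may take $d=\kappa=1$, so that $h(n)=n^{2/3}$.

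In round $t$ the learner plays $x_t$ and observes a fresh reward $Y_t$ with mean $\mu_t(x_t)$. Let $\delta_t(x)=\sup_y\mu_t(y)-\mu_t(x)$ and $\delta_I(x)=\sum_{t\in I}\delta_t(x)$. The dynamic regret is $R_T=\sum_{t\le T}\delta_t(x_t)$.

### 2.1 Partition cost and significant shifts

**Definition 1 (Partition cost).** Let $D(I)=\inf_x\delta_I(x)$, and set
$$\Psi_T=\min_{\mathcal P}\sum_{I\in\mathcal P}\big(D(I)+h(|I|)\big),$$
where $\mathcal P$ ranges over the partitions of $[T]$ into intervals.

**Definition 2 (Significant phases).** Let $\mathcal X=[0,1]$ and $\eta\ge1$. An arm $x$ has significant regret on $[s_1,s_2]$, where $s_1<s_2$, if $\delta_{[s_1,s_2]}(x)\ge\eta(s_2-s_1)^{2/3}$. Starting from $\tau_0=1$, let $\tau_i$ be the first round by which every arm has had significant regret on some subinterval of $[\tau_{i-1},\tau_i]$. The rounds $\tau_i\le T$ begin the significant phases, whose lengths are $\ell_1,\dots,\ell_{\tilde L}$.

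Nguyen et al. (2025) use the threshold $\eta=\log T$.

### 2.2 Comparison with other non-stationarity measures

Let $S$ be the least number of intervals that partition $[T]$ so that each has an arm optimal throughout. Let $V_T=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$.

**Proposition 1.** On $[0,1]$, for every $\eta\geq1$,
$$\Psi_T\le\min\Big\{(1+\eta)\sum_i\ell_i^{2/3},\quad S^{1/3}T^{2/3},\quad T^{2/3}+3V_T^{1/4}T^{3/4}\Big\}.$$

The first comparison can be loose by a power of $T$. Take $\eta=\log T$ and $\mu_t(x)=x$, except that every $\lceil\sqrt T\rceil$ rounds the mean becomes $1-x$ for $\lceil8\log^3T\rceil+1$ rounds. For large $T$, arms $x\ge1/2$ have significant regret on each burst, and the others have it between bursts. Every phase then has length $O(\sqrt T)$, so $\sum_i\ell_i^{2/3}=\Omega(T^{5/6})$. The fixed arm $x=1$ shows that $\Psi_T=O(T^{2/3})$.

## 3 Algorithm TALLY: signed accounting of replays

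A *pilot* learner proposes an arm in each round. Short *replays* try to outperform it. Their results are combined into an estimate of the pilot's dynamic regret, and the algorithm restarts when that estimate is large.

**Base learners.** We use the following result (Zimmert and Seldin, 2021, Theorem 1, building on Audibert and Bubeck, 2009). With $K$ actions and adaptively chosen losses in $[0,1]$, the expected loss of Tsallis-INF over $n$ rounds exceeds that of any fixed action by at most a numerical constant times $\sqrt{Kn}$.

A learner of length $n$ runs Tsallis-INF on a net of radius $h(n)/n$, or on one arm if this radius exceeds one. The net has at most $h(n)^2/n$ points. A replay's learner has one extra action, which plays the pilot's proposal $a_t$. A learner receives loss $1-Y_t$ when it is *called*, and all its losses are zero otherwise.

Provided the decision to call a learner does not depend on its current draw, there is a numerical constant $c_0\ge1$ such that
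$$\mathbb E\sum_{t\text{ called}}\big(\delta_t(x_t)-\delta_t(z_t)\big)\le c_0h(n).\tag{1}$$
Here $z_t$ is any fixed arm or, for a replay's learner, $z_t=a_t$.

**Constants.** Set
$$\gamma=\alpha-\tfrac12,\quad A=\lceil1+2/\gamma\rceil,\quad \nu=2A^3+2,\quad M=\max\{\lceil4^{1/\gamma}\rceil,\,4(\nu+1)\}.$$
Choose $\lambda\ge16c_0$ such that
$$2\exp(-\lambda^2n^{2\gamma}/8)\le n^{-A(\nu+2)}\quad\text{for all }n\ge1.\tag{2}$$
All of these depend only on $d$. For an interval $J$, put $\sigma_J=\lambda h(|J|)$.

**Episodes and blocks.** An episode consists of blocks of lengths $M,M^2,M^3,\dots$, and lasts until a restart. Each block $B$ uses a fresh learner of length $|B|$ as its pilot. Repeatedly splitting $B$ into $M$ equal intervals gives a tree. A node of length $M^j$ has *level* $j$.

**Replays.** Each node $J\ne B$ of level at least one is replayed with probability
$$p_J=\sqrt{|J|/|J^+|}.$$
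Here $J^+$ is the smallest replayed node strictly containing $J$, or $B$ if there is none. The decision is made when $J$ begins, longer nodes first, and $Z_J$ is its indicator. A replayed node gets a fresh learner of length $|J|$.

**Sampling scheme.** In round $t$ the pilot draws $a_t$, and an independent $\xi_t$ is drawn uniformly from $\{-1,0,1\}$.

- If $\xi_t=0$, call the pilot and play $a_t$.
- If $\xi_t=-1$, play $a_t$ without calling any learner.
- If $\xi_t=1$, call the learner of the shortest replayed node containing $t$. If there is none, play $a_t$ without calling any learner.

The *score* of a replayed node is $G_J=\sum_{t\in J}\xi_tY_t$.

**Bands and ledgers.** Let $b_i=A^i$ for $i\ge0$, and $b_i=0$ for $i<0$. For $i\geq0$, *band* $i$ consists of the nodes with level in $(b_{i-1},b_i]$. *Ledger* $i$ consists of:

- the nodes of band $i$, whose entries are the corrections $X_J$;
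- if $i\ge2$, the nodes of level $b_{i-2}$, called its *base nodes*, whose entries are the balances $F_J$.

The block itself is in no ledger, and ledger $-1$ is empty. The *weighted entry* of a node is its entry multiplied by $Z_J/p_J$.

Entries are computed when a replay ends, shorter nodes first. For $J$ in band $i$, let $\hat S_J$ be the sum of the weighted entries of ledger $i$ strictly inside $J$. Its *correction* is
$$X_J=\begin{cases}+\sigma_J&\text{if }G_J\ge\max\{\hat S_J,8\sigma_J\},\\-\sigma_J&\text{if }\hat S_J>\max\{G_J,8\sigma_J\},\\0&\text{otherwise.}\end{cases}\tag{3}$$
If $J$ has level $b_i$, it also has a *balance*
$$F_J=(\hat S_J-\sigma_J/4)_++X_J.\tag{4}$$

**Restart criterion.** Let the current block $B$ lie in band $i$. The *tally* $\hat\Lambda_t$ is the sum of the weighted entries of ledgers $i$ and $i-1$ over the nodes that have ended by round $t$. A new episode begins after the first round at which
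$$\hat\Lambda_t\ge30\sigma_B.\tag{$\star$}$$

## 4 Main results

We begin with lower bounds. Part (a) is the usual concatenation argument. Part (b) shows that the threshold in Definition 2 appears in the minimax rate.

**Theorem 1 (Lower bounds on the dynamic regret).** Let $\mathcal X=[0,1]$, and fix an algorithm and a horizon $T$.

(a) For every partition $\mathcal P$, some environment that is stationary on each $I\in\mathcal P$ has
$$\mathbb ER_T\ge\tfrac1{96}\sum_{I\in\mathcal P}|I|^{2/3}.$$

(b) For every $\eta\ge1$ and integer $\tilde L\ge1$, some environment with at most $\tilde L$ significant phases has
$$\mathbb ER_T\ge\tfrac12\min\{T,\ \eta\tilde L^{1/3}T^{2/3}\}.$$

An oracle that knows the best partition has expected regret at most $c_0\Psi_T$, by (1). TALLY attains the same order.

**Theorem 2 (Adaptive upper bound on the dynamic regret).** Under Assumption 1, for every $T\ge1$, TALLY satisfies
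$$\mathbb ER_T\le C\Psi_T=C\min_{\mathcal P}\sum_{I\in\mathcal P}\Big(D(I)+\kappa^{\frac1{d+2}}|I|^{\frac{d+1}{d+2}}\Big),$$
where $C$ depends only on $d$.

For the significant phases of Nguyen et al. (2025) and $T\geq3$, Proposition 1 turns this into
$$\mathbb ER_T\le C\log T\sum_i\ell_i^{2/3}.$$
Theorem 1(b) shows that this logarithm cannot be removed. It comes from the threshold in the definition, and disappears when $\eta=1$.

**Corollary 1 (Minimax rates).** On $[0,1]$, the minimax expected regret has the following orders, up to numerical constants. TALLY attains all of them simultaneously.

| Class of environments | Minimax regret |
|---|---|
| At most $S\le T$ intervals, each with a fixed optimal arm | $S^{1/3}T^{2/3}$ |
| Total variation at most $V\le T$ | $T^{2/3}+V^{1/4}T^{3/4}$ |
| At most $\tilde L$ significant phases at threshold $\eta\ge1$ | $\min\{T,\ \eta\tilde L^{1/3}T^{2/3}\}$ |

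**Remark 1 (Other models).** Hölder rewards with exponent at most one are covered by a change of metric. The proof uses the arm space only through (1), so it applies whenever (1) holds with $h(n)=h(1)n^\alpha$, $h(1)\ge1$ and $1/2<\alpha<1$.

**Remark 2 (Smooth drift).** On $[0,1]$, suppose each gap is a Hölder function of $t/T$ with exponent $\beta\le2$ and coefficient $\zeta$. Akhtar et al. (2026, Lemma 5.2) show that an arm optimal at a round $1<t_0<T$ has gap at most $2\zeta(|t-t_0|/T)^\beta$ at round $t$. For $T\ge3$ and $2\le\ell\le T$, intervals of length between $\ell$ and $2\ell$ therefore give $\Psi_T\le8\zeta T(\ell/T)^\beta+T\ell^{-1/3}$. Optimizing $\ell$ yields
$$\mathbb ER_T=O\Big(\min\big\{T,\ T^{2/3}+\zeta^{\frac1{3\beta+1}}T^{\frac{2\beta+1}{3\beta+1}}\big\}\Big).$$
This is the order of their lower bound (Theorem 4.2).

## 5 Proof intuition for Theorem 2

### 5.1 Estimating the pilot's regret

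Within a block, replays never affect the pilot. We can therefore condition on the pilot's trajectory and treat its regret as a fixed measure $\rho$ on time. Up to noise, $G_J\le\rho(J)$. If one arm is good on $J$, then $G_J$ is unlikely to be much smaller than $\rho(J)$.

Rule (3) adds mass when the replay sees more regret than the shorter nodes have reported, and removes mass in the opposite case. The expected total thus stays below a fixed multiple of $\rho$, however many levels there are. Removal happens only when the reported mass is large. This preserves a Poisson-like relation between variance and mean (Lemma 3), so Chebyshev's inequality suffices at every level.

### 5.2 Removing false positives

A short replay errs with small but constant probability, so its errors would eventually dominate the tally. The truncation in (4) erases isolated errors. The chance that any survive is a large negative power of the node's length.

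A balance can be much larger than $\sigma_J$, so only much longer nodes can estimate it accurately. For this reason band $i$ uses the balances of band $i-2$. Even and odd bands keep separate accounts, which costs a factor of two.

### 5.3 Regret within a block

If the pilot's regret is much larger than the partition cost, the tally has a large mean and the block ends. Conversely, a restart is unlikely while the pilot's regret is below $\sigma_B$. A small constant probability of a needless restart is affordable, because block lengths grow geometrically.

## 6 Conclusion

Not knowing when a Lipschitz bandit changes costs only a constant factor relative to the bound for the best partition. On $[0,1]$, TALLY stores $O(T^{1/3})$ numbers and updates at most one learner with a nonzero loss per round.

The constant in Theorem 2 is very large, and we make no claim about practical performance. It also multiplies $D(I)$, so the theorem is not a bound on switching regret. Obtaining coefficient one there is a natural next question.

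## Appendix A. Proof of Proposition 1

Each significant phase $I$ has an arm with no significant regret inside it, so $D(I)\le\eta|I|^{2/3}$. This gives the first bound. For the second, use $S$ intervals with $D(I)=0$ and concavity.

For the third, we may assume $V_T>0$. Let $y=V_T^{3/4}T^{1/4}$ and $m=\lceil y\rceil$. Greedily cut $[T]$ into maximal intervals with internal variation at most $V_T/m$. Each cut accounts for more than $V_T/m$ of variation, so there are at most $m$ intervals. An arm optimal at the start of an interval has gap at most $2V_T/m$ throughout it. Hence
$$\Psi_T\le 2TV_T/m+m^{1/3}T^{2/3}\le T^{2/3}+3V_T^{1/4}T^{3/4}.\qquad\square$$

## Appendix B. Proof of the upper bound (Theorem 2)

### B.1 Conventions

Fix a block $B$ of length $n$, condition on the history before it, and number its rounds $1,\dots,n$. For the analysis, let it run to the end regardless of $(\star)$, extending the environment beyond $T$ if necessary.

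Let $\mathcal M$ be generated by $(\mathbf 1\{\xi_t=0\},a_t)_{t\le n}$. The pilot learns only when $\xi_t=0$. The remaining randomness can therefore be represented by the following variables, independent of one another and of $\mathcal M$:

- for each node, a seed for its learner and a uniform variable $U_J$, with $Z_J=\mathbf 1\{U_J\le p_J\}$;
- for each round, a fair sign and a reward seed, both used when $\xi_t\ne0$.

**In B.1–B.6, probabilities and expectations are conditional on $\mathcal M$.** In particular,
$$\rho(I)=\tfrac12\sum_{t\in I}\delta_t(a_t)\mathbf 1\{\xi_t\ne0\}$$
is a fixed nonnegative additive function.

We define $G_J,\hat S_J,X_J,F_J$ to be the values they would take if $J$ were replayed. They depend only on variables attached to rounds and nodes inside $J$, excluding $U_J$. Thus they are independent of $(Z_J,p_J)$, and independent across disjoint nodes. Consequently, a weighted entry has the same mean as the entry, even given the variables $U$ of all its strict ancestors.

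Put $p=M^{-1/2}$, $\theta=M^{-\gamma}\le1/4$ and $\omega=\lambda h(1)$. If $J'$ is $m$ levels below $J$, then
$$\sigma_{J'}/p^m=\theta^m\sigma_J.\tag{5}$$
If $J$ is replayed or is the block, then also $p_{J'}\ge p^m$. Write
$$S_J=\mathbb E\hat S_J,\qquad \bar S_J=S_J+\mathbb EX_J.$$

### B.2 Properties of a replay

**Lemma 1 (Cost and score).** In a replay of $J$, the sum of $h(|J'|)$ over replayed nodes $J'\subseteq J$ has mean at most $2h(|J|)$. The same bound holds for the block. Moreover,
$$G_J=\rho(J)-Q_J+N_J,$$
where $Q_J\ge0$, $\mathbb EQ_J\le\delta_J(u)+\sigma_J/8$ for every arm $u$, and
$$\mathbb P(|N_J|>\sigma_J)\le|J|^{-A(\nu+2)}\le1/16.$$

*Proof.* Each of the $M^m$ nodes $m$ levels below $J$ is a maximal replayed strict descendant with probability at most $p^m$. By induction, the expected sum is at most
$$h(|J|)\Big(1+2\sum_{m\ge1}(pM^{1-\alpha})^m\Big)\le2h(|J|),$$
since $pM^{1-\alpha}=\theta$.

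Let $Q_J=\sum_{t\in J:\,\xi_t=1}\delta_t(x_t)$. Each of these rounds is played by a replayed node inside $J$. Condition on the replay indicators and sum (1) over those nodes. This gives $\mathbb EQ_J\le\delta_J(u)+2c_0h(|J|)$, and $2c_0\le\lambda/8$.

The remainder $N_J$ is the sum, over rounds of $J$ with $\xi_t\ne0$, of
$$\xi_tY_t+\mathbf 1\{\xi_t=1\}\delta_t(x_t)-\tfrac12\delta_t(a_t).$$
Each term lies in $[-2,2]$. Its mean given the past is $\frac12\big(\sup\mu_t-\mu_t(a_t)-\delta_t(a_t)\big)=0$. Azuma's inequality and (2) give the tail bound. $\square$

**Lemma 2 (Size of a balance).** We have $0\le F_J\le\sigma_J|J|$. If $J'$ has a balance and level $b$, and $J\supset J'$ has level at least $Ab$, then
$$F_{J'}\sqrt{|J|/|J'|}\le\sigma_J/M.\tag{6}$$

*Proof.* A negative correction requires $\hat S_J>8\sigma_J$, so $F_J\ge0$. The size bound for $J'$ implies (6), because its left side is then at most $\sigma_J\theta^{(A-1)b}M^b\le\sigma_JM^{-b}$.

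We prove the size bound by induction on the band. There are fewer than $|J|$ terms in $\hat S_J$. Each is at most $\sigma_J$, by (5) or by (6) for an earlier band. Since $X_J\le\sigma_J$, the bound follows. $\square$

### B.3 Variance of the estimates

Fix ledger $i$, a node $J\neq B$ with level in $[b_{i-1},b_i]$, and $m\ge1$. Let $W_{J,m}$ be the sum of this ledger's weighted entries over nodes $J'\subseteq J$, computed as though $J^+$ were $m$ levels above $J$. Its mean $\bar W_J$ does not depend on $m$, and equals $\bar S_J$ when $J$ is in band $i$.

**Lemma 3 (The mean controls the variance).** We have $\bar W_J\ge0$ and
$$\operatorname{Var}W_{J,m}\le2\sigma_J\bar W_J/p^m.$$
For $J$ in band $i$, we also have $S_J\ge0$ and $\operatorname{Var}\hat S_J\le\sigma_JS_J/2$.

*Proof.* We use induction on the level. At level $b_{i-1}$ only base nodes contribute, if there are any. Condition on the variables $U$ above the base level. The weighted entries are then independent, their means are unchanged, and they lie in $[0,\sigma_J/p^m]$ by (6). This proves the claim at that level.

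Now let $J$ be in band $i$, and drop the subscript $J$. With $Z=\mathbf 1\{U_J\le p^m\}$ and sums over the children $J'$ of $J$,
$$\hat S=\sum_{J'}W_{J',1},\qquad W_{J,m}=Z\Big(\hat S+\frac X{p^m}\Big)+(1-Z)\sum_{J'}W_{J',m+1}.$$
Both sums have mean $S\ge0$. By independence, induction and (5), their variances are at most $\sigma S/2$ and $\sigma S/(2p^m)$ respectively.

Let $\pi_\pm=\mathbb P(X=\pm\sigma)$. Using $(x+y)^2\le2x^2+2y^2$ and $p^2\le1/2$,
$$\operatorname{Var}W_{J,m}\le\mathbb E(W_{J,m}-S)^2\le p^m\sigma S+\frac{2\sigma^2(\pi_++\pi_-)}{p^m}+\frac{\sigma S}{2p^m}\le\frac{2\sigma}{p^m}\Big(\frac S2+\sigma\pi_++\sigma\pi_-\Big).$$

We claim that $\sigma\pi_-\le S/4$. This is immediate if $S\ge4\sigma$. Otherwise, Chebyshev's inequality gives $\pi_-\le\mathbb P(\hat S>8\sigma)\le S/(32\sigma)$. It follows that
$$0\le S/2+\sigma\pi_++\sigma\pi_-\le S+\sigma\pi_+-\sigma\pi_-=\bar W_J,$$
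which completes the induction. $\square$

A random variable with mean $a$ and variance $v$ has positive part of mean at most $(a+\sqrt{a^2+v})/2$, by Cauchy–Schwarz (Scarf, 1958). For $\hat S_J-\sigma_J/4$, Lemma 3 gives $a^2+v\le(S_J+\sigma_J/4)^2$. Hence
$$\bar S_J-\sigma_J/4\le\mathbb EF_J\le\bar S_J.\tag{7}$$

### B.4 Regret is not overcounted

**Lemma 4 (False positives vanish).** If $J$ has level $b_i$, $i\geq0$, and $\rho(J)\le\omega$, then $\mathbb P(F_J\ne0)\le|J|^{-\nu}$.

*Proof.* We use induction on $i$, and put $\ell=|J|$. Every node $J'\subseteq J$ has $\rho(J')\le\sigma_{J'}$, so a positive correction requires $N_{J'}>\sigma_{J'}$. There are at most $\ell$ nodes of band $i$ in $J$, each of length at least $\ell^{1/A}$. By Lemma 1, the probability that any has a positive correction is at most $\ell^{-\nu-1}$.

If $i\ge2$, there are at most $\ell$ base nodes in $J$. Their balances are independent. By induction, each is nonzero with probability at most $\ell^{-\nu/A^2}\le\ell^{-2}$. The probability that at least $\nu+1$ are nonzero is therefore at most $\ell^{-\nu-1}$.

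Outside these two events, (6) gives $\hat S_J\le\nu\sigma_J/M\le\sigma_J/4$. Then $X_J=0$ and $F_J=0$. Finally, $2\ell^{-\nu-1}\le\ell^{-\nu}$. $\square$

Let $e_i(J)$ be the sum of $\omega|J'|^{2-\nu}$ over the nodes $J'\subseteq J$ of ledger $i$. If $J$ is in band $i$ or $i+1$, there are at most $|J|$ such nodes, each of length at least $|J|^{1/A^3}$. Therefore
$$e_i(J)\le\omega/|J|.\tag{8}$$

**Lemma 5 (Upper bounds on the means).** For $J\neq B$ in band $i$,
$$\bar S_J\le4\rho(J)+e_i(J).$$
If $J$ has level $b_i$, then also $\mathbb EF_J\le4\rho(J)+\omega|J|^{2-\nu}$.

*Proof.* Put $k_i=3+\sum_{j=0}^iM^{-b_j}\le4$, with $k_i=3$ for $i<0$. We prove by induction on the level that
$$\bar S_J\le k_{i-2}\rho(J)+e_i(J),\qquad \mathbb EF_J\le k_i\rho(J)+\omega|J|^{2-\nu}.\tag{9}$$

Write $\rho=\rho(J)$ and $\sigma=\sigma_J$. Sum the induction hypothesis over the children of $J$, or over its base nodes if $J$ is at the lowest level of its band. This gives
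$$S_J\le k_{i-2}\rho+e_i(J)-\omega|J|^{2-\nu}.$$
The first inequality in (9) now follows in each of three cases.

- **$\rho<7\sigma$.** A positive correction requires $N_J>\sigma$. Hence $\mathbb EX_J\le\omega|J|^{2-\nu}$ by Lemma 1.
- **$\rho\ge7\sigma$ and $S_J\le2\rho$.** Then $\bar S_J\le2\rho+\sigma\le3\rho$.
- **$\rho\ge7\sigma$ and $S_J>2\rho$.** When $N_J\le\sigma$, we have $\max\{G_J,8\sigma\}\le8\rho/7<4S_J/7$. By Lemma 3,
$$\mathbb P(\hat S_J\le4S_J/7)\le\frac{49\sigma}{18S_J}\le\frac7{36}.$$
Thus $X_J=-\sigma$ with probability greater than $1/2$, and $\mathbb EX_J\le0$.

For the second inequality, suppose first that $\rho\le\omega$. Lemmas 2 and 4 give $\mathbb EF_J\le\sigma|J|^{1-\nu}\le\omega|J|^{2-\nu}$. If $\rho>\omega$, then (7) and (8) give $\mathbb EF_J\le(k_{i-2}+1/|J|)\rho\le k_i\rho$. $\square$

### B.5 Avoidable regret is counted

For $J\neq B$, define
$$s_J=\begin{cases}\mathbb EF_J-S_J&\text{if }J\text{ has a balance},\\0&\text{if }J\text{ has level }0,\\\mathbb EX_J&\text{otherwise,}\end{cases}\qquad H_J=\sum_{J'\subseteq J}s_{J'}.$$
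At positive levels, (7) gives
$$\mathbb EX_J-\sigma_J/4\le s_J\le\mathbb EX_J,\qquad s_J\ge-5\sigma_J/4.\tag{10}$$

By induction, $S_J+s_J$ is the sum of $s_{J'}$ over the nodes $J'\subseteq J$ whose band has the same parity as that of $J$. It equals $\mathbb EF_J$ or $\bar S_J$, so it is nonnegative. The sum over the other parity is a sum of expected balances from the preceding band, and is also nonnegative. Thus
$$H_J\ge S_J+s_J\ge0.\tag{11}$$

**Lemma 6 (Lower bound on the mean).** Let $c=1/(256M)$. For every node $J\ne B$ and arm $u$,
$$H_J\ge c\big(\rho(J)-8\delta_J(u)-64\sigma_J\big).$$

*Proof.* We use induction on the level. Put $w=\rho(J)-8\delta_J(u)$, which is additive in $J$, and $\sigma=\sigma_J$. If $w\le64\sigma$, the claim follows from $H_J\ge0$. This covers level zero. Assume from now on that $w>64\sigma$.

If $S_J\ge w/4$, then (10) and (11) give $H_J\ge w/4-5\sigma/4\ge cw$.

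Suppose instead that $S_J<w/4$. By Lemma 1, Markov's inequality and Lemma 3,
$$\mathbb P\big(Q_J>8\delta_J(u)+\sigma\big)\le\tfrac18,\qquad \mathbb P(N_J<-\sigma)\le\tfrac1{16},\qquad \mathbb P(\hat S_J>w/2)\le\tfrac{2\sigma}w\le\tfrac1{16}.$$
Outside these events, $G_J\ge w-2\sigma\ge w/2\ge\max\{\hat S_J,8\sigma\}$. So $X_J=\sigma$ with probability at least $3/4$. Therefore $\mathbb EX_J\ge\sigma/2$ and $s_J\ge\sigma/4$. Adding the induction hypothesis for the $M$ children gives
$$H_J\ge cw-64cM\sigma+\sigma/4=cw.\qquad\square$$

### B.6 The restart criterion

Fix a partition $\mathcal P$ of $[T]$ and an arm $u_I$ for each $I\in\mathcal P$. Write $u_t=u_I$ for $t\in I$. We continue to number rounds from the start of the block. Let $\Lambda_t=\mathbb E\hat\Lambda_t$.

**Lemma 7 (Mean and variance of the tally).** For $t\le n$,
$$0\le\Lambda_t\le8\rho([t])+\sigma_B,\qquad \operatorname{Var}\hat\Lambda_t\le4\sigma_B\Lambda_t.\tag{12}$$
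If $t$ is also within the horizon, then
$$\rho([t])\le\frac{\Lambda_t}c+\sigma_B+8\sum_{s\le t}\delta_s(u_s)+C\sum_{I\in\mathcal P}h(|I\cap[t]|).\tag{13}$$

*Proof.* For each of the two ledgers, group its nodes in $[t]$ under the maximal ones. A maximal node is either a band node or a base node. Lemmas 2, 3 and 5, together with (8), show that the ledger's mean lies in $[0,\,4\rho([t])+\omega/n]$.

Condition on the variables $U$ of the strict ancestors of these maximal nodes. The groups are then independent, and their means are unchanged. Each has variance at most $2\sigma_B$ times its mean, by Lemma 3 and (5), or by (6). Adding the two ledgers costs at most a factor of two in variance. This proves (12).

For (13), let $B$ be in band $i$, and round $t$ down to a multiple $t'$ of $M^{b_{i-2}}$. Then $t-t'\le n^{1/A}\le\sigma_B$. By (10), the expected corrections in bands $i$ and $i-1$ dominate the corresponding $s_J$. The expected balances inside $[t']$ account for all the earlier bands, and any further balances are nonnegative. Hence
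$$\Lambda_t\ge\sum_{J\subseteq[t'],\,J\ne B}s_J.$$

Among the nodes in this sum, let $\mathcal L$ be the maximal ones contained in some interval of $\mathcal P$. Let $\mathcal S$ be those contained in no such interval. The nodes of $\mathcal L$ partition $[t']$. Each set $I\cap[t']$ contains at most $2M$ of them per level, so
$$\sum_{J\in\mathcal L}\sigma_J\le C\sum_Ih(|I\cap[t']|).$$
Every child of a node in $\mathcal S$ belongs to $\mathcal S\cup\mathcal L$. Summing $\sigma$ over these children gives
$$(M^{1-\alpha}-1)\sum_{J\in\mathcal S}\sigma_J\le\sum_{J\in\mathcal L}\sigma_J.$$
Finally, (10) gives $\Lambda_t\ge\sum_{J\in\mathcal L}H_J-\frac54\sum_{J\in\mathcal S}\sigma_J$. Apply Lemma 6 to each $J\in\mathcal L$ with its arm $u_I$, and use $\rho([t])\le\rho([t'])+\sigma_B$. $\square$

Let $\tau\le n$ be the last round actually played in the block, allowing for a restart and for the horizon.

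**Lemma 8 (Stopping).** We have $\mathbb E\Lambda_\tau\le33\sigma_B$. The probability that the block ends in a restart with $\rho([\tau])\le\sigma_B$ is at most $1/8$.

*Proof.* By (5) and (6), the tally's weighted entries at nodes containing any given round have deterministic absolute bounds that sum to at most
$$\sigma_B\Big(\sum_{m\ge1}\theta^m+\frac2M\Big)\le\sigma_B.\tag{14}$$
In particular, $\hat\Lambda_\tau\le31\sigma_B$.

Let $\mathcal F_t$ be generated by the variables attached to rounds up to $t$ and to nodes that have begun by $t$. For a fixed $r\le n$, consider the martingale
$$\Delta_t=\mathbb E[\hat\Lambda_r\mid\mathcal F_t]-\Lambda_r,\qquad 0\le t\le r.$$
Nodes that have ended contribute $\hat\Lambda_t-\Lambda_t$. Nodes that have not begun contribute zero, by B.1. All the others contain $t$. Thus (14) gives
$$|\Delta_t-(\hat\Lambda_t-\Lambda_t)|\le2\sigma_B.$$
Optional stopping with $r=n$ proves the first claim.

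For the second, take the largest $r$ with $\rho([r])\le\sigma_B$. By (12), $\Lambda_t\le9\sigma_B$ for $t\le r$, and $\mathbb E\Delta_r^2\le36\sigma_B^2$. A restart by round $r$ forces $\max_{t\le r}\Delta_t\ge19\sigma_B$. Doob's inequality bounds its probability by $36/361<1/8$. $\square$

### B.7 Conclusion of the proof

We now average over $\mathcal M$, still conditioning on the history before the block. In the chronological filtration, $\tau$ is a stopping time and $\xi_t$ is independent of the past and of $a_t$. So for any stopping time $\tau'\le\tau$,
$$\mathbb E\rho([\tau'])=\tfrac13\mathbb E\sum_{t\le\tau'}\delta_t(a_t)=\mathbb E\sum_{t\le\tau':\,\xi_t=0}\delta_t(a_t).\tag{15}$$

**Regret within one block.** Apply (1) to each replay with $z_t=a_t$, and sum using Lemma 1. The block's expected regret is at most $3\mathbb E\rho([\tau])+2c_0h(n)$. Lemmas 7 and 8 bound this by
$$C\,\mathbb E\Big[h(n)+\sum_{t\le\tau}\delta_t(u_t)+\sum_Ih(|I\cap[\tau]|)\Big].\tag{16}$$

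**Restarts inside one interval.** Let $I\in\mathcal P$ contain the block's first round. Let $\mathcal R$ be the event that the block ends in a restart at a round of $I$. Let $\tau'$ be the earlier of $\tau$ and the end of $I$. By (15) and the pilot's guarantee (1),
$$\mathbb E\rho([\tau'])\le\mathbb E\sum_{t\le\tau}\delta_t(u_t)+c_0h(n).$$
Lemma 8 and Markov's inequality give $\mathbb P(\mathcal R)\le1/8+\mathbb E\rho([\tau'])/\sigma_B$. Since $\lambda\ge16c_0$,
$$h(n)\,\mathbb P(\mathcal R)\le\frac{h(n)}4+\mathbb E\sum_{t\le\tau}\delta_t(u_t).\tag{17}$$

**Summing over blocks.** Return to the global numbering of rounds, and put
$$D_*=\sum_{t\le T}\delta_t(u_t),\qquad h_*=\sum_{I\in\mathcal P}h(|I|),\qquad \Sigma=\sum_Bh(|B|).$$
The last sum is over blocks begun by round $T$, with their planned lengths. It is bounded because each planned length is at most $MT$.

The played part of a block meets at most two intervals of $\mathcal P$ without containing them. Summing (16) therefore gives
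$$\mathbb ER_T\le C(D_*+h_*+\mathbb E\Sigma).\tag{18}$$

Consider an episode $E$, cut off at $T$, whose last block has planned length $n$. It contributes at most $2h(n)$ to $\Sigma$, and $n\le M|E|$. Call it *marked* if it contains the last round of some interval of $\mathcal P$.

Each interval meets at most two marked episodes, and $h(|E|)\le\sum_Ih(|I\cap E|)$. Marked episodes thus contribute at most $4Mh_*$ to $\Sigma$.

An unmarked episode lies inside one interval and does not contain $T$. The event $\mathcal R$ therefore occurs in its last block. Summing (17) over all blocks yields
$$\mathbb E\Sigma\le4Mh_*+2\big(\tfrac14\mathbb E\Sigma+D_*\big).$$
Hence $\mathbb E\Sigma\le8Mh_*+4D_*$, and (18) gives $\mathbb ER_T\le C(D_*+h_*)$. Taking the infimum over $\mathcal P$ and the arms $u_I$ proves Theorem 2. $\square$

## Appendix C. Proof of the lower bounds (Theorem 1)

All rewards in this appendix are Bernoulli.

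**Part (a).** First consider a stationary problem of length $n$. Split $[0,1]$ into $K=\lceil n^{1/3}\rceil+1$ equal cells, and put $\varepsilon=1/(8K)$. Let $f_j$ be $1/2$ plus a tent of height $\varepsilon$ supported on cell $j$. This function is $1$-Lipschitz.

Under the constant mean $1/2$, some cell $j$ is played at most $n/K\le n/2$ times in expectation. We have $\mathrm{kl}(1/2,1/2+z)\le4z^2$ for $0\le z\le\varepsilon$. The divergence from the law of the history under $1/2$ to its law under $f_j$ is therefore at most $4\varepsilon^2n/K\le1/16$.

By Pinsker's inequality, cell $j$ is played at most $3n/4$ times in expectation under $f_j$. The regret under $f_j$ is thus at least $n\varepsilon/4\ge n^{2/3}/96$.

Now choose the means on the intervals of $\mathcal P$ in chronological order. Once the earlier means are fixed, the algorithm acts on the next interval as a randomized policy. Apply the stationary argument to that policy, and add the bounds.

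**Part (b).** Let $\varepsilon=\min\{1,\eta(\tilde L/T)^{1/3}\}$. For a sequence of signs $z_t$, set
$$\mu_t(x)=\tfrac12+z_t\varepsilon\big(x-\tfrac12\big).$$
If the signs are independent and fair, every algorithm has expected regret $T\varepsilon/2$. Some fixed sequence therefore gives at least this regret.

For every sequence, the arm $1/2$ has gap $\varepsilon/2$ in each round. Significant regret on an interval with $s_2-s_1=m\ge1$ requires $m\varepsilon\ge(m+1)\varepsilon/2\ge\eta m^{2/3}$, and hence $m\ge T/\tilde L$. Thus $\tau_i\ge1+iT/\tilde L$, and there are at most $\tilde L$ phases. $\square$

## Appendix D. Proof of Corollary 1

The upper bounds follow from Theorem 2, Proposition 1 and $R_T\le T$. The third lower bound is Theorem 1(b). The first follows from Theorem 1(a) with $S$ intervals, each of length at least $\lfloor T/S\rfloor\ge T/(2S)$.

For the second, use the same construction with $S=\max\{1,\lceil y\rceil\}$, where $y=V^{3/4}T^{1/4}\le T$. If $S=1$, the variation is zero. Otherwise $S-1\le y$ and $S\le2y$. Each tent has height at most $\frac18(2S/T)^{1/3}$, so
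$$V_T\le\frac y8\Big(\frac{4y}T\Big)^{1/3}\le V.$$
The regret is at least a numerical constant times $S^{1/3}T^{2/3}\ge\max\{T^{2/3},V^{1/4}T^{3/4}\}$. $\square$
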